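# Minimax detection of network changes in high-dimensional Gaussian vector autoregressions with changing innovation covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A break in a vector autoregressive (VAR) process may come from its transition matrix, which defines a network, or only from the covariance of its innovations. We determine how much data it takes to tell the two apart without sparsity. We study Gaussian VAR(1) processes of dimension $p$ and length $n$, with marginal covariance eigenvalues in a known interval $[1,\kappa]$ and lag-one canonical correlations bounded away from one. For $n\le p\exp(-\sqrt{\log p\,\log\log p})$, the smallest uniformly detectable entrywise change at the midpoint has exact order
$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{\log p/\log(p/n)}.$$
Arbitrarily small changes become uniformly detectable if and only if $n\ge p^{1-o(1)}$. The lower bound holds even when the date and the affected link are known and the innovation covariance changes once, by a matrix of rank two. The upper bound is attained by a short Yule–Walker iteration, which also yields a method for multiple change points. For changes in normalised Frobenius norm, with a single break in the innovation covariance, the same rate holds up to a factor $\sqrt{\log p/\log(p/n)}$. This remains true with up to $p/n$ latent Gaussian autoregressive factors of arbitrary strength.

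*Keywords: data segmentation, vector autoregression, heteroscedasticity, minimax rate, factor model*

## 1 Introduction

The transition matrix of a VAR model is commonly read as a network of lead–lag effects. When a panel changes its behaviour, one wants to know whether this network has changed or only the shocks passing through it. Versions of this question underlie the debates on the Great Moderation (Stock and Watson, 2002; Sims and Zha, 2006) and on financial contagion (Forbes and Rigobon, 2002).

High-dimensional methods for detecting changes in a transition matrix typically assume that it is sparse (Wang et al., 2019; Safikhani and Shojaie, 2022) or of low rank (Enikeeva et al., 2023). Cho et al. (2022) question whether observed panels are sparse, and impose structure only after removing common factors. They also let the innovation covariance vary, while targeting changes in the transition matrices alone. Their detector evaluates Yule–Walker residuals at an $\ell_1$-regularised estimate, so it still relies on learning the network.

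Is that reliance necessary? In regression with a stable design, changes can be detected without sparse coefficients (Cho, Kley and Li, 2025), which suggests that it is not. We show that a changing innovation covariance reverses this conclusion.

To see the difficulty, consider two chains of series in which neighbours have correlated shocks, and a response that is correlated with the start of one chain. At the break, the shock covariance changes at the far end of the second chain. If the response is attached to the first chain, the network is unchanged. If it is attached to the second, a link disappears. For chains of length about $m$, this link has size of order $\rho^m$, where
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
When the chains are hidden by a rotation of the cross-section, tracing them from end to end takes about $p^{1-1/m}$ observations. We prove this, and show that no configuration is essentially harder. Our contributions, all for Gaussian VAR(1) processes under Assumption 2.1, are as follows.

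**An exact minimax rate.** A change of size $c\rho^m$ cannot be detected when $n\le p^{1-1/m}/(Cm)$. For $2\le m\le c\log p$, a change of size $C\rho^m$ can be detected when $n\ge Cm\log^2(np)\,p^{1-1/m}$. These bounds give the rate in the abstract. For comparison, with constant innovation covariance and weak serial dependence, $O(\log p)$ observations reveal a change of fixed size in one link (Remark 4.1).

**Necessity of structure.** If a row may have $n^{1+\eta}$ non-zero entries for some $\eta>0$, a link of fixed size can vanish undetected. For stationary regimes, the row-wise Lasso is consistent with $o(n/\log p)$ entries per row. On a polynomial scale, deciding whether the network has changed therefore needs as much sparsity as estimating it.

**Segmentation without sparsity.** We give a method that recovers the number of network changes, provided they are large enough and well separated. Its bandwidth can be $o(p)$, and the innovation covariance may change at every time point. For a single break measured in Frobenius norm, a variant removes latent factors without estimating their number.

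Section 2 introduces the model, Section 3 describes the methods and Section 4 states the results. Appendix A discusses related work and Appendix B contains the proofs. The constants are not optimised, and we make no claim about numerical performance.

**Notation.** We write $|\mathbf A|_\infty$, $|\mathbf A|_2$ and $\|\mathbf A\|$ for the entrywise maximum, Frobenius and spectral norms, and $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A^\top\mathbf B)$. The positive semidefinite order is $\preceq$, total variation distance is TV, and $\iota=\sqrt{-1}$. Positive constants $c,C,C_0,\ldots$ depend only on $\kappa$ and $a$ in Assumption 2.1.

## 2 VAR model with changing innovation covariance

### 2.1 Background

For a stationary VAR(1) process with transition matrix $\mathbf A$, covariance $\boldsymbol\Sigma$ and lag-one covariance $\mathbf C$, the Yule–Walker equation reads $\mathbf C=\mathbf A\boldsymbol\Sigma$. Two regimes share a network precisely when
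$$\mathbf C^{[0]}(\boldsymbol\Sigma^{[0]})^{-1}=\mathbf C^{[1]}(\boldsymbol\Sigma^{[1]})^{-1}.$$
Each entry of the four covariance matrices is easy to estimate. The inverses are the obstacle when $n<p$.

### 2.2 Model

We observe $\boldsymbol\xi_0,\ldots,\boldsymbol\xi_n\in\mathbb R^p$, $n\ge2$, where
$$\boldsymbol\xi_t=\mathbf A_t\boldsymbol\xi_{t-1}+\boldsymbol\Gamma_t^{1/2}\boldsymbol\varepsilon_t .\tag{1}$$
The $\boldsymbol\varepsilon_t$ are independent standard Gaussian vectors, independent of the centred Gaussian vector $\boldsymbol\xi_0$. The matrices $\mathbf A_t,\boldsymbol\Gamma_t$ are deterministic, and $\boldsymbol\Sigma_t=\operatorname{Cov}(\boldsymbol\xi_t)$. We call $t$ a change point if $\mathbf A_t\neq\mathbf A_{t+1}$. Changes in $\boldsymbol\Gamma_t$ are a nuisance.

With $\theta=\lfloor n/2\rfloor$, the basic problem is to test
$$\begin{aligned}H_0&:\ \mathbf A_1=\cdots=\mathbf A_n\quad\text{against}\\ H_1(\epsilon)&:\ \mathbf A_t=\mathbf A^{[0]}\ (t\le\theta),\quad \mathbf A_t=\mathbf A^{[1]}\ (t>\theta),\quad |\mathbf A^{[1]}-\mathbf A^{[0]}|_\infty\ge\epsilon .\end{aligned}$$

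### 2.3 Assumptions

Fix known constants $\kappa>1$ and $a\in(0,1)$.

**Assumption 2.1.** For all $t$, $\mathbf I\preceq\boldsymbol\Sigma_t\preceq\kappa\mathbf I$ and $\boldsymbol\Gamma_t\succeq(1-a^2)\boldsymbol\Sigma_t$.

The second condition is equivalent to $\|\boldsymbol\Sigma_t^{-1/2}\mathbf A_t\boldsymbol\Sigma_{t-1}^{1/2}\|\le a$. In particular, $\|\mathbf A_t\|\le a\sqrt\kappa$.

The *risk* of a possibly randomised test is the sum of its largest type I and type II error probabilities under Assumption 2.1. A supremum over an empty set is zero. Let $\epsilon_\infty(n,p)$ be the infimum of the $\epsilon$ for which some test has risk at most $1/2$.

The next assumption is used only for the factor-adjusted problem.

**Assumption 2.2.**

1. We observe $\mathbf X_t=\boldsymbol\Lambda_t\mathbf f_t+\boldsymbol\xi_t$ instead of $\boldsymbol\xi_t$. The loadings $\boldsymbol\Lambda_t\in\mathbb R^{p\times q}$, $q\le p$, are constant on $t\le\theta$ and on $t>\theta$, and are otherwise arbitrary.
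2. The process $\mathbf f_t$ is a stationary centred Gaussian VAR(1) process with identity covariance, independent of $\boldsymbol\xi$. Its transition matrix satisfies $\|\boldsymbol\Phi^\ell\|\le a^\ell$ for $\ell\ge\log p$.
3. The matrix $\boldsymbol\Gamma_t$ is constant on $t<\theta$ and on $t>\theta$.

The factor innovations may be singular, so finitely many lags of common shocks are covered. The general infinite filters of Cho et al. (2022) are not. Under both assumptions, define $\epsilon_2(n,p,q)$ in the same way as $\epsilon_\infty(n,p)$, with the change measured by $p^{-1/2}|\mathbf A^{[1]}-\mathbf A^{[0]}|_2$.

## 3 Methodology

### 3.1 A Yule–Walker iteration

For an integer $m\ge2$, define the Chebyshev nodes
$$\gamma_j=\frac{\kappa+1}2+\frac{\kappa-1}2\cos\frac{(2j-1)\pi}{2m},\qquad 1\le j\le m.$$
They lie in $[1,\kappa]$ and satisfy the classical bound
$$\max_{1\le x\le\kappa}\prod_{j=1}^m|1-x/\gamma_j|=\frac{2}{\rho^m+\rho^{-m}}\le2\rho^m.\tag{2}$$
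Given disjoint batches $\mathcal B_1,\ldots,\mathcal B_m$, each containing $b$ pairs $(\mathbf x_t,\mathbf y_t)$, set $\widetilde{\mathbf A}_0=\mathbf O$ and
$$\widetilde{\mathbf A}_j=\widetilde{\mathbf A}_{j-1}+\frac1{\gamma_jb}\sum_{t\in\mathcal B_j}(\mathbf y_t-\widetilde{\mathbf A}_{j-1}\mathbf x_t)\mathbf x_t^\top.\tag{3}$$
Each step adds a Yule–Walker residual computed on fresh data. When $b\ll p$, the noise in a row can grow rapidly in Euclidean norm. However, it is spread over all $p$ directions, so each entry stays accurate for about $\log p/\log(p/b)$ steps.

### 3.2 Change point detection

Let $g=\lceil C_0\log(np)\rceil$, with $C_0$ from Lemma B.1, and let $h=\lceil40\log(np)\rceil$. For a window $I$ of length $G$, set $b=\lfloor G/\{(g+1)hm\}\rfloor$ and proceed as follows.

1. Retain the pair $(\boldsymbol\xi_{t-1},\boldsymbol\xi_t)$ at every $(g+1)$th time in $I$.
2. Form $h$ disjoint sets of retained pairs, each consisting of $b$ groups of $m$ pairs.
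3. Permute each group independently and uniformly at random. Send its $j$th member to batch $\mathcal B_j$ of its set.
4. Run (3) on each set, and let $\widehat{\mathbf A}(I)$ be the entrywise median of the $h$ outputs.

The permutations make the batches face nearly the same average covariance, however $\boldsymbol\Gamma_t$ varies.

For segmentation, let $I_j=\{(j-1)G+1,\ldots,jG\}$. Flag an index $2\le j<\lfloor n/G\rfloor$ if
$$|\widehat{\mathbf A}(I_{j+1})-\widehat{\mathbf A}(I_{j-1})|_\infty>12\sqrt\kappa\,\rho^m.$$
For each maximal run of flagged indices, return $jG$, where $j$ is the first index of the run.

### 3.3 Factor adjustment

Under Assumption 2.2, take $b=\lceil p^{1-1/(m+3)}\rceil$. Retain the pairs $(\mathbf X_{t-1},\mathbf X_t)$ at multiples of $g+1$ in $[g+3,\theta-1]$ and in $[\theta+g+3,n]$. Treat each half as follows.

1. Set aside $b$ pairs. Let $\mathbf U\in\mathbb R^{p\times b}$ be an orthonormal basis for the span of their second members.
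2. Form $2m$ further batches of $3b$ pairs. For each, use the $2b$ regressors $(\mathbf U^\top\mathbf X_{t-1},\mathbf U^\top\mathbf X_t)$ alone to choose $b$ orthonormal vectors in $\mathbb R^{3b}$ orthogonal to all regressor columns. Replace the batch by the corresponding $b$ linear combinations of its pairs.
3. Run (3) twice, on disjoint sets of $m$ batches.

This gives two estimates $\boldsymbol\Delta,\boldsymbol\Delta'$ of $\mathbf A^{[1]}-\mathbf A^{[0]}$. Reject $H_0$ if $p^{-1}\langle\boldsymbol\Delta,\boldsymbol\Delta'\rangle>49\kappa\rho^{2m}$.

## 4 Theoretical properties

Assumption 2.1 is in force throughout.

### 4.1 Lower bound

**Theorem 4.1.** There are constants $c,C$ with the following property. Let $m\ge2$ and $s\le p$ be integers with $n\le s^{1-1/m}/(Cm)$.

(a) For $0<\alpha\le a$, every test of $H_0$ against $H_1(c\alpha\rho^m)$ has risk at least $0.9$. This holds even if it is known that:

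- $\boldsymbol\Gamma_t$ changes only between times $\theta-1$ and $\theta$, by a matrix of rank two;
- only the first row of $\mathbf A_t$ is non-zero, with at most $s$ non-zero entries and Euclidean norm at most $\alpha$;
- only the $(1,2)$ entry of $\mathbf A_t$ can change.

(b) If $s=p$, then $\epsilon_2(n,p,q)\ge c\rho^m/\sqrt m$ for every $0\le q\le p$.

**Corollary 4.2.** In each case below, every test has risk at least $0.9$ against a change of the stated size in one known entry, for all large $n$.

(a) Rows have at most $s$ non-zero entries, where $p\ge s\ge n^{1+\eta}$ for a fixed $\eta>0$. The size is a positive constant depending on $\eta,\kappa,a$.

(b) Rows have $\ell_1$-norm at most $R\in(0,\sqrt n]$, and $p\ge ne^{C\sqrt{\log n}}$. The size is $Rn^{-1/2}e^{-C\sqrt{\log n}}$.

*Remark 4.1.*

(i) The change in $\boldsymbol\Gamma_t$ is essential. Consider two stationary regimes with a common $\boldsymbol\Gamma$ and $a\le1/(3\kappa)$, whose transition matrices differ by $\delta$ in entry $(i,j)$ only. The equation $\boldsymbol\Sigma=\mathbf A\boldsymbol\Sigma\mathbf A^\top+\boldsymbol\Gamma$ gives
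$$\|\mathbf A^{[0]}(\boldsymbol\Sigma^{[1]}-\boldsymbol\Sigma^{[0]})\|\le\frac{2a^2\kappa^2|\delta|}{1-a^2\kappa}\le\frac{|\delta|}4.$$
Hence entry $(i,j)$ of $\mathbf C$ moves by at least $3|\delta|/4$. Comparing sample autocovariances then detects changes of order $\sqrt{\log p/n}$.

(ii) For stationary regimes, the Lasso analysis of Basu and Michailidis (2015), applied row by row, gives consistency when $s\log p=o(n)$. The exponent in Corollary 4.2(a) therefore cannot be lowered below one when $p$ is polynomial in $n$. We do not determine the exact rate within the sparse class.

### 4.2 Upper bound and minimax rate

**Theorem 4.3.** There are constants $c,C$ such that the following holds if $2\le m\le c\log p$ and $G\ge Cm\log^2(np)\,p^{1-1/m}$.

(a) If $\mathbf A_t=\mathbf A$ on a window $I$ of length $G$, then with probability at least $1-(np)^{-2}$,
$$|\widehat{\mathbf A}(I)-\mathbf A|_\infty\le6\sqrt\kappa\,\rho^m.$$

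(b) Let $\theta_1<\cdots<\theta_K$ be the change points, with $\theta_0=0$ and $\theta_{K+1}=n$. Suppose that $\theta_{k+1}-\theta_k\ge4G$ for all $k$, and that every change exceeds $24\sqrt\kappa\rho^m$ in $|\cdot|_\infty$. With probability at least $1-1/(np^2)$, the method of Section 3.2 returns exactly $K$ estimators, and $\max_k|\widehat\theta_k-\theta_k|\le G$.

Combining the two theorems gives our main result. Write $L=\log p/\log(p/n)$.

**Theorem 4.4.** For all sufficiently large $p$ and
$$2\le n\le p\exp\big(-\sqrt{\log p\,\log\log p}\big),\tag{4}$$
we have
$$c\rho^{L}\le\epsilon_\infty(n,p)\le C\rho^{L}.$$
Moreover, along any sequence with $p\to\infty$, whether or not (4) holds, $\epsilon_\infty(n,p)\to0$ if and only if $\liminf\log n/\log p\ge1$.

For $n=\lfloor p^\gamma\rfloor$ with $0<\gamma<1$, the rate is $\rho^{1/(1-\gamma)}$ for large $p$, with constants that do not depend on $\gamma$. It does not tend to zero, although the sample size diverges.

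### 4.3 Diffuse changes and latent factors

**Theorem 4.5.** Suppose that Assumption 2.2 also holds.

(a) There are constants $c,C$ such that, if
$$2\le m\le c\sqrt{\log p},\qquad q\le p^{1/(m+3)},\qquad n\ge Cm\log(np)\,p^{1-1/(m+3)},$$
then the test of Section 3.3 has risk at most $0.1$ against $p^{-1/2}|\mathbf A^{[1]}-\mathbf A^{[0]}|_2\ge14\sqrt\kappa\rho^m$.

(b) For sufficiently large $p$, under (4) and for $0\le q\le p/n$,
$$c\rho^L/\sqrt L\le\epsilon_2(n,p,q)\le C\rho^L.$$

Thus factors of any strength cost at most a factor of order $\sqrt L$. We do not know whether this gap can be closed.

## References

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.

Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.* 50.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

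Chételat, D. and Wells, M. T. (2019). The middle-scale asymptotics of Wishart matrices. *Ann. Statist.* 47.

Cho, H., Kley, T. and Li, H. (2025). Detection and inference of changes in high-dimensional linear regression with nonsparse structures. *J. R. Stat. Soc. B*.

Cho, H., Maeng, H., Eckley, I. A. and Fearnhead, P. (2022). High-dimensional time series segmentation via factor-adjusted vector autoregressive modelling. arXiv:2204.02724.

Enikeeva, F., Klopp, O. and Rousselot, M. (2023). Change point detection in low-rank VAR processes. arXiv:2305.00311.

Forbes, K. J. and Rigobon, R. (2002). No contagion, only interdependence: measuring stock market comovements. *J. Finance* 57.

Gao, F. and Wang, T. (2022). Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. *Ann. Statist.* 50.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

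Luo, X., Xu, C., Xu, H., Madrid Padilla, C. M. and Wang, D. (2026). Optimal detection of general moment changes: simultaneous mean and covariance change detection and beyond. arXiv:2609.36594.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Safikhani, A. and Shojaie, A. (2022). Joint structural break detection and parameter estimation in high-dimensional nonstationary VAR models. *J. Amer. Statist. Assoc.* 117.

Sims, C. A. and Zha, T. (2006). Were there regime switches in U.S. monetary policy? *Amer. Econ. Rev.* 96.

Stock, J. H. and Watson, M. W. (2002). Has the business cycle changed and why? *NBER Macroeconomics Annual* 17.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.

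Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scand. J. Statist.* 15.

Wang, D., Yu, Y., Rinaldo, A. and Willett, R. (2019). Localizing changes in high-dimensional vector autoregressive processes. arXiv:1909.06359.

## A Comparison with existing results

**Segmentation.** The VAR methods cited in Section 1 attain faster rates than ours on their structured classes. Theorem 4.1 shows that no method extends those rates to the class of Assumption 2.1.

The detection condition of Cho et al. (2022) grows linearly with the row $\ell_1$-norm, and Corollary 4.2(b) gives a lower bound with the same dependence. Their condition also involves an induced $\ell_1$-norm of $\boldsymbol\Sigma^{[1]}(\boldsymbol\Sigma^{[0]})^{-1}$, which we do not constrain. We therefore do not claim that their full condition is necessary.

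Methods for general moment changes, such as that of Luo et al. (2026), treat a covariance change as a signal rather than a nuisance. Gao and Wang (2022) compare dense regression vectors, but need the total sample size to exceed $p$.

**Regression with unknown design covariance.** Cai and Guo (2017) and Bradic et al. (2022) give lower bounds for inference on one coefficient, using priors with sparsity below $\sqrt p$. The closest results to ours concern explained variance. Verzelen and Gassiat (2018) show by moment matching that it cannot be estimated consistently when $n^{1+\eta}=o(p)$. Kong and Valiant (2018) estimate it to fixed accuracy from $o(p)$ observations, through unbiased estimates of a polynomial approximation to $\boldsymbol\Sigma^{-1}$.

Our upper bound uses the latter principle, which is also related to higher-order influence functions (Robins et al., 2008). Iteration (3) is a stochastic version of Richardson's iteration with Chebyshev steps. To our knowledge, a lower bound matching this principle up to constants, including the base $\rho$, is new.

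**Proof ideas.** Tridiagonal chains are the standard hard instances for first-order optimisation (Nesterov, 2004). Chételat and Wells (2019) found an infinite sequence of phase transitions for Wishart matrices by Fourier methods. Our main tool, Proposition B.3, converts an expansion of characteristic functions into a total variation bound. It assigns each derivative to a separate Wishart summand, adapting the familiar use of scores for convolutions.

## B Proofs

### B.1 Preliminary lemmas

**Lemma B.1.** Let $C_0\ge1$ be sufficiently large. Pairs $(\boldsymbol\xi_{t-1},\boldsymbol\xi_t)$ taken at times at least $g+1$ apart have joint law within $(np)^{-3}$, in total variation, of the product of their marginals. Under Assumption 2.2, the pairs of $(\boldsymbol\xi,\mathbf f)$ at the times retained in Section 3.3 are within $2(np)^{-3}$ of independent pairs, each distributed as the first retained pair of its half.

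*Proof.* By the Markov property, the Kullback–Leibler divergence from the product law is a sum of at most $n$ mutual informations between states at least $g$ steps apart. Each equals $-\frac12\log\det(\mathbf I-\mathbf Q\mathbf Q^\top)$, where $\mathbf Q$ is a product of normalised transition matrices and $\|\mathbf Q\|\le a^g$. The sum is at most $Cnpa^{2g}$, so Pinsker's inequality gives the first claim. The same argument applies to $(\boldsymbol\xi,\mathbf f)$.

If $(\mathbf A,\boldsymbol\Gamma)$ is constant from time $t-g$ to $t$, then
$$\boldsymbol\Sigma_t-\boldsymbol\Sigma_{t-1}=\mathbf A^g(\boldsymbol\Sigma_{t-g}-\boldsymbol\Sigma_{t-g-1})(\mathbf A^g)^\top,$$
which has norm at most $\kappa^2a^{2g}$. Within a half, the law of a pair is determined by $\boldsymbol\Sigma_{t-1}$. Replacing all marginals by the first one in their half therefore costs at most $Cn^3pa^{4g}$ in divergence. ∎

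**Lemma B.2.** Suppose that the pairs in (3) are independent centred Gaussian vectors, with $\operatorname{Cov}(\mathbf x_t)\preceq\boldsymbol\Psi\preceq\lambda\mathbf I$ and $\operatorname{Cov}(\mathbf y_t)\preceq\lambda\mathbf I$, where $\lambda\ge1$. Let $\bar{\boldsymbol\Sigma}_j$ and $\bar{\mathbf C}_j$ be the averages of $\mathsf E\,\mathbf x_t\mathbf x_t^\top$ and $\mathsf E\,\mathbf y_t\mathbf x_t^\top$ over $\mathcal B_j$. Put
$$\boldsymbol\Pi_j=\prod_{i>j}(\mathbf I-\bar{\boldsymbol\Sigma}_i/\gamma_i),\qquad\omega=\lambda^2+\operatorname{tr}(\boldsymbol\Psi^2)/b,$$
with $i$ increasing from left to right. Then, for every matrix $\mathbf B$,
$$\mathsf E\widetilde{\mathbf A}_m=\sum_{j=1}^m\gamma_j^{-1}\bar{\mathbf C}_j\boldsymbol\Pi_j,\qquad \operatorname{Var}\langle\mathbf B,\widetilde{\mathbf A}_m\rangle\le\frac{8^m\lambda^2\omega^{m-1}}b|\mathbf B|_2^2.$$

*Proof.* Write
$$\widetilde{\mathbf A}_j=\widetilde{\mathbf A}_{j-1}(\mathbf I-\bar{\boldsymbol\Sigma}_j/\gamma_j)+\bar{\mathbf C}_j/\gamma_j+\mathbf N_j,$$
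where $\mathbf N_j$ has mean zero given the earlier batches. This gives the formula for the mean, and $\widetilde{\mathbf A}_m-\mathsf E\widetilde{\mathbf A}_m=\sum_j\mathbf N_j\boldsymbol\Pi_j$.

Let $V_j=\lambda+\sup_{|\mathbf v|_2=1}\mathsf E|\boldsymbol\Psi^{1/2}\widetilde{\mathbf A}_j^\top\mathbf v|_2^2$. The expected conditional covariance of a residual $\mathbf r=\mathbf y_t-\widetilde{\mathbf A}_{j-1}\mathbf x_t$ is at most $2V_{j-1}\mathbf I$. For centred jointly Gaussian vectors, Isserlis' formula and the Cauchy–Schwarz inequality give
$$\operatorname{Var}(\mathbf r^\top\mathbf B\mathbf x)\le2\operatorname{tr}\{\mathbf B^\top\operatorname{Cov}(\mathbf r)\mathbf B\operatorname{Cov}(\mathbf x)\}.$$
Hence
$$\mathsf E\langle\mathbf B,\mathbf N_j\rangle^2\le4b^{-1}V_{j-1}\operatorname{tr}(\mathbf B\boldsymbol\Psi\mathbf B^\top).\tag{5}$$
Summing (5) over coordinates yields $\mathsf E|\boldsymbol\Psi^{1/2}\mathbf N_j^\top\mathbf v|_2^2\le4V_{j-1}\operatorname{tr}(\boldsymbol\Psi^2)/b$ for unit $\mathbf v$. Also, for any $\mathbf w$,
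$$|\boldsymbol\Psi^{1/2}(\mathbf I-\bar{\boldsymbol\Sigma}_j/\gamma_j)\mathbf w|_2\le2\lambda|\boldsymbol\Psi^{1/2}\mathbf w|_2,\qquad|\boldsymbol\Psi^{1/2}\bar{\mathbf C}_j^\top\mathbf v|_2\le\lambda^{3/2}.$$
It follows that
$$V_j\le\lambda+8\lambda^2(V_{j-1}-\lambda)+2\lambda^3+4V_{j-1}\operatorname{tr}(\boldsymbol\Psi^2)/b\le8\omega V_{j-1},$$
with $V_0=\lambda$. Apply (5) to $\mathbf B\boldsymbol\Pi_j^\top$, use $\|\boldsymbol\Pi_j\|^2\le\omega^{m-j}$, and sum over the orthogonal increments. ∎

### B.2 Proof of Theorem 4.1 and Corollary 4.2

We first compare Gram matrices of Gaussian vectors. Let $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf K)$ consist of $d$ blocks $\mathbf Z_v\in\mathbb R^N$, called *sites*. At most two sites are *visible*, and the rest are *hidden*. The matrix $\mathbf K$ depends smoothly on $\vartheta\in[0,\pi/2]$. With a dot denoting the derivative in $\vartheta$, assume
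$$(1-a)\mathbf I\preceq\mathbf K\preceq(\kappa+1)\mathbf I,\qquad\|\dot{\mathbf K}\|\le1.\tag{6}$$
Let $\mathbf W$ be an independent $N\times N$ Wishart matrix with identity scale and $\nu$ degrees of freedom. Denote by $\mu_\vartheta$ the law of
$$\Big((\mathbf Z_v)_{v\text{ visible}},\ \ \mathbf W+\sum_{v\text{ hidden}}\mathbf Z_v\mathbf Z_v^\top\Big).\tag{7}$$
For real symmetric $\boldsymbol\Theta$, let $\mathbf D$ be block diagonal, with block $2\iota\boldsymbol\Theta$ at hidden sites and zero at visible sites. Let $\mathbf u$ range over real vectors supported on the visible sites.

**Proposition B.3.** Suppose that, for all $\boldsymbol\Theta$ and $\mathbf u$, the quantities
$$\operatorname{tr}\{(\mathbf{KD})^j\}\quad(j<2m),\qquad\mathbf u^\top(\mathbf{KD})^j\mathbf K\mathbf u\quad(j<m)\tag{8}$$
do not depend on $\vartheta$. If $r^2:=192(\kappa+1)^2mN/\nu\le1/4$, then
$$\operatorname{TV}(\mu_0,\mu_{\pi/2})\le C\{dr^{2m}+m\sqrt N\,r^m+(dN)^{3/2}r^{6m}\}.$$

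*Proof.* Put
$$e=\exp(\iota\mathbf u^\top\mathbf Z+\mathbf Z^\top\mathbf D\mathbf Z/2),\qquad\phi=\mathsf Ee,\qquad\phi_W=\mathsf E\exp(\iota\operatorname{tr}\boldsymbol\Theta\mathbf W).$$
The characteristic function of $\mu_\vartheta$ is $\phi\phi_W$. For a function $\psi(\mathbf u,\boldsymbol\Theta)$, let $\|\psi\|_*$ be the total variation norm of the complex measure with Fourier transform $\psi\phi_W$. The density of $\mathbf Z$ is continuously differentiable in $\vartheta$ as an element of $L^1$. By uniqueness of Fourier transforms, it suffices to bound $\|\dot\phi\|_*$ uniformly in $\vartheta$.

*Step 1: an exact expansion.* Let $\mathbf M_1=\mathsf E(\mathbf Ze)$ and $\mathbf M_2=\mathsf E(\mathbf Z\mathbf Z^\top e)$. Gaussian integration by parts gives
$$\mathbf M_1=\iota\phi\mathbf{Ku}+\mathbf{KD}\mathbf M_1,\qquad\mathbf M_2=\phi\mathbf K+\iota\mathbf{Ku}\mathbf M_1^\top+\mathbf{KD}\mathbf M_2.$$
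Iterate both identities $k=6m$ times. With $\mathbf P=\sum_{j=0}^{k-1}(\mathbf{KD})^j$,
$$\mathbf M_2=\phi\mathbf{PK}-\phi\mathbf{PKu}\mathbf u^\top\mathbf K\mathbf P^\top+\iota\mathbf{PKu}\mathbf M_1^\top(\mathbf{DK})^k+(\mathbf{KD})^k\mathbf M_2.$$
Differentiating the Gaussian density gives $2\dot\phi=\operatorname{tr}\{\mathbf H(\mathbf M_2-\phi\mathbf K)\}$, where $\mathbf H=\mathbf K^{-1}\dot{\mathbf K}\mathbf K^{-1}$. Thus $2\dot\phi=T_1+T_2+T_3+T_4$, with
$$T_1=\phi\sum_{j=1}^{k-1}\operatorname{tr}\{\dot{\mathbf K}\mathbf D(\mathbf{KD})^{j-1}\},\qquad T_2=-\phi\sum_{i,j=0}^{k-1}\mathbf u^\top(\mathbf{KD})^i\dot{\mathbf K}(\mathbf{DK})^j\mathbf u,$$
$$T_3=\iota\mathbf M_1^\top(\mathbf{DK})^k\mathbf{HPKu},\qquad T_4=\operatorname{tr}\{\mathbf H(\mathbf{KD})^k\mathbf M_2\}.$$
The $j$th trace in $T_1$ is the derivative of $j^{-1}\operatorname{tr}\{(\mathbf{KD})^j\}$, so it vanishes for $j<2m$. The summands of $T_2$ with $i+j=l<k$ add up to the derivative of $\mathbf u^\top(\mathbf{KD})^l\mathbf{Ku}$, so they cancel for $l<m$.

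*Step 2: replacing $\mathbf D$ by random matrices.* Split $\mathbf W$ into $2k$ independent Wishart summands with $\nu'=\lfloor\nu/(2k)\rfloor$ degrees of freedom each, and an independent remainder. The condition on $r$ gives $\nu'\ge\nu/(4k)\ge2N+6$.

Let $\mathbf S_1,\ldots,\mathbf S_{2k}$ be the matrices that Lemma B.4 below associates with these summands. Let $\mathbf D_l$ be $\mathbf D$ with $2\iota\boldsymbol\Theta$ replaced by $\mathbf S_l$. For deterministic matrices $\mathbf B_i$, an integrable matrix function $\mathbf Y(\mathbf Z)$ and $j\le2k$,
$$\big\|\mathsf E\{\langle\mathbf B_0\mathbf D\mathbf B_1\cdots\mathbf D\mathbf B_j,\mathbf Y\rangle e\}\big\|_*\le\mathsf E\big|\langle\mathbf B_0\mathbf D_1\mathbf B_1\cdots\mathbf D_j\mathbf B_j,\mathbf Y\rangle\big|.\tag{9}$$
To see this, weight the underlying probability measure by the inner product on the right, and push it forward under (7). By multilinearity, independence and Lemma B.4(i), the resulting measure has the required Fourier transform.

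With $\sigma^2=8/\nu'$, Lemma B.4(ii) gives
$$\mathsf E|\mathbf D_l\mathbf B|_2^2\le N\sigma^2|\mathbf B|_2^2,\qquad(\kappa+1)^2N\sigma^2\le r^2.\tag{10}$$

*Step 3: bounding the four terms.* For the $j$th summand of $T_1$, condition on $\mathbf B=\mathbf K\mathbf D_2\cdots\mathbf K\mathbf D_j\dot{\mathbf K}$. Then
$$\operatorname{tr}(\mathbf D_1\mathbf B)=\operatorname{tr}\Big(\mathbf S_1\sum_{v\text{ hidden}}\mathbf B_{vv}\Big)$$
has conditional second moment at most $\sigma^2d|\mathbf B|_2^2$. By (10), $\mathsf E|\mathbf B|_2^2\le dNr^{2j-2}$. Hence
$$\|T_1\|_*\le\sum_{j\ge2m}dr^j\le2dr^{2m}.$$

Let $\mathbf V$ be the projection onto the visible coordinates, and let $\boldsymbol\zeta=\mathbf K^{-1}\mathbf Z$. Integration by parts in those coordinates, where $\mathbf D$ vanishes, gives
$$-\phi\mathbf u\mathbf u^\top=\mathsf E\{\mathbf V(\boldsymbol\zeta\boldsymbol\zeta^\top-\mathbf K^{-1})\mathbf Ve\},\qquad\iota\mathbf u\mathbf M_1^\top=\mathsf E\{\mathbf V(\boldsymbol\zeta\mathbf Z^\top-\mathbf I)e\}.$$
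For fixed $\mathbf B$, we have $\mathsf E\langle\mathbf B,\boldsymbol\zeta\boldsymbol\zeta^\top-\mathbf K^{-1}\rangle^2\le C|\mathbf B|_2^2$. Since $|\mathbf V|_2^2\le2N$, (9) and (10) bound the $(i,j)$ summand of $T_2$ by $C\sqrt Nr^{i+j}$. Therefore
$$\|T_2\|_*\le C\sqrt N\sum_{l\ge m}(l+1)r^l\le Cm\sqrt Nr^m.$$

For $T_3$ and $T_4$, the matrices $\mathbf V(\boldsymbol\zeta\mathbf Z^\top-\mathbf I)$ and $\mathbf Z\mathbf Z^\top$ have expected Frobenius norm at most $CdN$. An accompanying product containing $l$ of the $\mathbf D_i$ has expected Frobenius norm at most $C\sqrt{dN}r^l$, and here $k\le l<2k$. Summing gives $\|T_3\|_*+\|T_4\|_*\le C(dN)^{3/2}r^k$. ∎

*Proof of Theorem 4.1.*

*Step 1: two chains.* Let $\mathbf T$ be the $(m+1)\times(m+1)$ tridiagonal matrix with diagonal entries $\tau_0=(\kappa+1)/2$ and off-diagonal entries $\tau=(\kappa-1)/4$. Its eigenvalues lie in $[1,\kappa]$.

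Obtain $\mathbf T'$ by setting entries $(m,m+1)$ and $(m+1,m)$ to zero and subtracting $\tau^2/\tau_0$ from entry $(m,m)$. Then $\mathbf T'-\mathbf T$ has rank two. The leading $m\times m$ block of $\mathbf T'$ is a Schur complement in $\mathbf T$. Consequently, the eigenvalues of $\mathbf T'$ lie in $[1,\kappa]$, and the two inverses share their leading $m\times m$ block.

With $\mathbf e_1$ the first basis vector, let $\boldsymbol\beta=\alpha\mathbf T^{-1}\mathbf e_1$ and $\boldsymbol\beta'=\alpha(\mathbf T')^{-1}\mathbf e_1$. Both have norm at most $\alpha$. They agree except in the last coordinate, where $\boldsymbol\beta'$ is zero. Since $\tau_0/\tau=\rho+\rho^{-1}$, the recurrence for tridiagonal determinants gives
$$|\beta_{m+1}|=\frac{\alpha\tau^m}{\det\mathbf T}=\frac\alpha\tau\cdot\frac{\rho^{-1}-\rho}{\rho^{-m-2}-\rho^{m+2}}\ge c\alpha\rho^m.\tag{11}$$

Take mutually independent centred Gaussian vectors $\mathbf z_t,\mathbf z'_t$ for $0\le t\le n$. The covariance of $\mathbf z_t$ is $\mathbf T$. That of $\mathbf z_t'$ is $\mathbf T$ for $t<\theta$ and $\mathbf T'$ for $t\ge\theta$. Let $y_0$ be an independent standard Gaussian variable, and set
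$$y_t=\cos\vartheta\;\boldsymbol\beta^\top\mathbf z_{t-1}+\sin\vartheta\;\boldsymbol\beta_t^\top\mathbf z'_{t-1}+w_t.$$
Here $\boldsymbol\beta_t=\boldsymbol\beta$ for $t\le\theta$ and $\boldsymbol\beta_t=\boldsymbol\beta'$ afterwards. The $w_t$ are independent Gaussian errors with variance $1-\alpha^2(\mathbf T^{-1})_{11}\ge1-a^2$.

The process $(y_t,\mathbf z_t,\mathbf z_t')$ follows (1) and satisfies Assumption 2.1. The $y_t$ are independent with unit variance. Their only non-zero covariances with the chains are
$$\operatorname{Cov}(y_t,z_{1,t-1})=\alpha\cos\vartheta,\qquad\operatorname{Cov}(y_t,z'_{1,t-1})=\alpha\sin\vartheta.$$
Regard each of the $2m+3$ scalar series as a site, with $N=n+1$. Then (6) holds. At $\vartheta=0$ the transition matrix is constant. At $\vartheta=\pi/2$, only the coefficient of $z'_{m+1,t-1}$ in $y_t$ changes, by the amount (11).

*Step 2: hiding the chains.* For (a), let $y$ and $z'_{m+1}$ be the first two observed series, and declare them visible. Append $\nu=s-2m-3$ independent standard white noises to the other sites. Rotate these $s-2$ series by one Haar orthogonal matrix. The remaining $p-s$ series are independent standard white noises.

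For (b), take $\alpha=a$ and $J=\lfloor p/(4m+6)\rfloor$ independent copies of the construction, with all sites hidden. Append $\nu=p-J(2m+3)$ white noises, rotate all $p$ series, and set $\boldsymbol\Lambda_t=\mathbf O$. At $\vartheta=\pi/2$, the normalised Frobenius change is $|\beta_{m+1}|\sqrt{J/p}\ge c\rho^m/\sqrt m$.

In both cases, every rotation gives an admissible null model at $\vartheta=0$ and an admissible alternative at $\vartheta=\pi/2$. After a Haar rotation, the law of a data matrix depends only on its $N\times N$ Gram matrix. The two mixtures are therefore images of $\mu_0$ and $\mu_{\pi/2}$ under one Markov kernel. Every test has risk at least $1-\operatorname{TV}(\mu_0,\mu_{\pi/2})$.

*Step 3: verifying (8).* Traces add over independent copies, so consider one copy. Expand the quantities in (8) as sums over walks on the sites, where a step from $v$ to $w$ contributes the block $\mathbf K_{vw}$.

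Call $y$ and the first $m-1$ sites of both chains the *core*. On the core, the chains are independent and identically distributed. Rotating each pair $(z_j,z_j')$, $j<m$, through the angle $\vartheta$ commutes with $\mathbf D$ and fixes $\mathbf u$. It also turns the covariance of the core into its value at $\vartheta=0$. Hence the sum over walks confined to the core does not depend on $\vartheta$.

Walks avoiding $y$ do not involve $\vartheta$. Every remaining walk visits both $y$ and the $m$th site of a chain, which are $m$ steps apart. If it is closed, it has at least $2m$ steps. If it runs between visible sites, it passes through at least $m$ hidden sites. Such walks do not occur in (8).

*Step 4: conclusion.* In both cases $d,N\le s$ and $\nu\ge s/2$. Thus $r^2\le\eta s^{-1/m}$, where $\eta$ can be made arbitrarily small by enlarging the constant $C$ in the theorem. Proposition B.3 gives
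$$\operatorname{TV}(\mu_0,\mu_{\pi/2})\le C'(\eta^m+m\eta^{m/2}+\eta^{3m})\le0.1,$$
uniformly in $m\ge2$. ∎

*Proof of Corollary 4.2.* For (a), take $\alpha=a$ and a fixed $m$ with $(1+\eta)(1-1/m)>1$. For (b), take $m=\lceil\sqrt{\log n}\rceil+1$, $s=\lceil(Cmn)^{m/(m-1)}\rceil$ and $\alpha=aR/\sqrt s$. Then $n\le s\le ne^{C'\sqrt{\log n}}$, and the non-zero row has $\ell_1$-norm at most $\alpha\sqrt s\le R$. ∎

#### B.2.1 Supporting results

**Lemma B.4.** Let $\mathbf W$ be an $N\times N$ Wishart matrix with identity scale and $\nu'\ge2N+6$ degrees of freedom. Put $\mathbf S=\mathbf I-(\nu'-N-1)\mathbf W^{-1}$.

(i) For real symmetric $\boldsymbol\Theta$, $\mathsf E\{\mathbf S\exp(\iota\operatorname{tr}\boldsymbol\Theta\mathbf W)\}=2\iota\boldsymbol\Theta\,\mathsf E\exp(\iota\operatorname{tr}\boldsymbol\Theta\mathbf W)$.

(ii) For real $\mathbf B$ of compatible size, $\mathsf E\{\operatorname{tr}(\mathbf{SB})\}^2\le8|\mathbf B|_2^2/\nu'$ and $\mathsf E|\mathbf{SB}|_2^2\le8N|\mathbf B|_2^2/\nu'$.

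*Proof.* The density is proportional to $\det(\mathbf W)^{(\nu'-N-1)/2}\exp(-\operatorname{tr}\mathbf W/2)$. Extended by zero outside the positive definite cone, it is continuously differentiable. Its logarithmic derivative in a symmetric direction $\mathbf B$ is $-\operatorname{tr}(\mathbf{SB})/2$. Integration by parts proves (i), and in particular $\mathsf E\mathbf S=\mathbf O$.

For the first bound in (ii), we may take $\mathbf B$ symmetric. With $\ell=\nu'-N$, the inverse Wishart covariance formula (von Rosen, 1988) gives
$$\operatorname{Var}\{\operatorname{tr}(\mathbf{SB})\}=\frac{2(\operatorname{tr}\mathbf B)^2+2(\ell-1)|\mathbf B|_2^2}{\ell(\ell-3)}\le\frac8{\nu'}|\mathbf B|_2^2,$$
since $(\operatorname{tr}\mathbf B)^2\le N|\mathbf B|_2^2$ and $\ell-3\ge\nu'/2$. Applying this bound to each entry of $\mathbf{SB}$ gives the second. ∎

### B.3 Proof of Theorem 4.3

(a) By Lemma B.1, we may treat the retained pairs as independent, at a cost of $(np)^{-3}$ in probability. Consider one of the $h$ sets and condition on its permutations. Since $\bar{\mathbf C}_j=\mathbf A\bar{\boldsymbol\Sigma}_j$, the conditional bias of $\widetilde{\mathbf A}_m$ is
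$$-\mathbf A\prod_{j=1}^m(\mathbf I-\bar{\boldsymbol\Sigma}_j/\gamma_j).$$

Let $\bar{\boldsymbol\Sigma}$ be the average of $\boldsymbol\Sigma_{t-1}$ over the whole set. It is non-random, with eigenvalues in $[1,\kappa]$. Each $\bar{\boldsymbol\Sigma}_j-\bar{\boldsymbol\Sigma}$ is an average of $b$ independent centred matrices of norm at most $\kappa$. Thus $\mathsf E|(\bar{\boldsymbol\Sigma}_j-\bar{\boldsymbol\Sigma})\mathbf v|_2^2\le\kappa^2|\mathbf v|_2^2/b$ for deterministic $\mathbf v$.

Replace the $\bar{\boldsymbol\Sigma}_j$ by $\bar{\boldsymbol\Sigma}$ one at a time, starting from the right, so that each difference acts on a deterministic vector. By (2), every entry of the bias has root mean square at most $\sqrt\kappa(2\rho^m+m\kappa^m/\sqrt b)$. Lemma B.2 with $\boldsymbol\Psi=\kappa\mathbf I$ now bounds the root mean squared error of each entry by
$$2\sqrt\kappa\rho^m+C^m\max\{b^{-1},\,p^{m-1}b^{-m}\}^{1/2}.$$
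For any prescribed $C_1\ge1$, suitable constants in the theorem ensure that $b\ge C_1p^{1-1/m}$ and $\sqrt p\ge C_1^m$. The maximum is then at most $C_1^{-m}$. For large $C_1$, the whole bound is at most $3\sqrt\kappa\rho^m$.

Each set therefore estimates a given entry within $6\sqrt\kappa\rho^m$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-h/8}\le(np)^{-5}$. A union bound over the entries proves (a).

(b) With the stated probability, (a) holds on every $I_j$ on which $\mathbf A_t$ is constant. Let $\theta_k\in I_{j_k}$. The windows $I_{j_k-1}$ and $I_{j_k+1}$ lie in the two regimes adjacent to $\theta_k$, so $j_k$ is flagged. Any flagged $j$ satisfies $|j-j_k|\le1$ for some $k$. Since $j_{k+1}-j_k\ge4$, each run contains exactly one $j_k$ and starts at $j_k-1$ or $j_k$. ∎

### B.4 Proof of Theorem 4.4

Write $\ell=\log(p/n)$. Under (4), $L\le\sqrt{\log p/\log\log p}$ and $\ell/L\ge\log\log p$.

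For the lower bound, take $m=\lceil L\rceil+2$. For large $p$,
$$\log\frac{p^{1-1/m}}n=\frac{\ell(m-L)}m\ge\frac{2\ell}{L+2}\ge\frac23\log\log p\ge\log(Cm).$$
Theorem 4.1(a) applies with $s=p$ and $\alpha=a$.

If $L<5$, the upper bound is trivial, since $H_1(\epsilon)$ is empty for $\epsilon>2\sqrt\kappa$. Otherwise take $m=\lfloor L\rfloor-3$. Then
$$\log\frac n{p^{1-1/m}}=\frac{\ell(L-m)}m\ge3\log\log p,\tag{12}$$
so Theorem 4.3(a) applies with $G=\theta$ for large $p$. Compare the estimates on $\{1,\ldots,\theta\}$ and $\{\theta+1,\ldots,2\theta\}$ at the threshold $12\sqrt\kappa\rho^m$. This gives $\epsilon_\infty\le24\sqrt\kappa\rho^m$.

If $\liminf\log n/\log p\ge1$, this last bound eventually holds for every fixed $m$, so $\epsilon_\infty\to0$. Otherwise Theorem 4.1 applies along a subsequence with some fixed $m$. ∎

### B.5 Proof of Theorem 4.5

(a) Put $H=p^{1/(m+3)}$, so that $H/2\le p/b\le H$. By taking $c$ small, we may assume that $p$ is large, that $q\le b/16$, and that $H\ge C_2^m$ for any prescribed $C_2$. By Lemma B.1, we may treat the retained pairs as independent, and identically distributed within each half. Fix a half, with loadings $\boldsymbol\Lambda$ and transition matrix $\mathbf A$.

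*Step 1: what $\mathbf U$ captures.* Write the $p\times b$ matrix spanning $\mathbf U$ as $\boldsymbol\Lambda\mathbf F+\boldsymbol\Xi$. With probability at least $1-2e^{-x^2/2}$, the singular values of a standard Gaussian $d_1\times d_2$ matrix, $d_1\ge d_2$, lie within $\sqrt{d_2}+x$ of $\sqrt{d_1}$ (Vershynin, 2012, Corollary 5.35). Hence, with probability at least $1-Ce^{-cb}$,
$$\mathbf F\mathbf F^\top\succeq(b/4)\mathbf I,\qquad\|\boldsymbol\Xi\|\le C\sqrt p,\qquad\|\mathbf P_\Lambda\boldsymbol\Xi\|\le C\sqrt b,$$
where $\mathbf P_\Lambda$ projects onto the range of $\boldsymbol\Lambda$. Condition on the pairs set aside, and assume this event in both halves.

For a unit vector $\mathbf v\in\mathbb R^q$, let $x=|\boldsymbol\Lambda\mathbf v|_2^2$. The vector
$$\mathbf w=\boldsymbol\Lambda\mathbf v+\boldsymbol\Xi\mathbf F^\top(\mathbf F\mathbf F^\top)^{-1}\mathbf v$$
lies in the span of $\mathbf U$. It satisfies $\mathbf w^\top\boldsymbol\Lambda\mathbf v\ge x-C\sqrt x$ and $|\mathbf w|_2^2\le2x+CH$. If $x\ge C_3\sqrt H$ for large $C_3$, then
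$$|\mathbf U^\top\boldsymbol\Lambda\mathbf v|_2^2\ge\frac{cx^2}{x+H}\ge\frac{c'x}{\sqrt H}.$$
Together with the case $x<C_3\sqrt H$, this proves
$$\boldsymbol\Lambda^\top\boldsymbol\Lambda\preceq C\sqrt H(\mathbf I+\boldsymbol\Lambda^\top\mathbf U\mathbf U^\top\boldsymbol\Lambda).$$
Gaussian conditioning gives $\operatorname{Cov}(\mathbf f_t\mid\mathbf U^\top\mathbf X_t)\preceq\kappa(\mathbf I+\boldsymbol\Lambda^\top\mathbf U\mathbf U^\top\boldsymbol\Lambda)^{-1}$. Therefore
$$\|\operatorname{Cov}(\boldsymbol\Lambda\mathbf f_t\mid\mathbf U^\top\mathbf X_t)\|\le C\sqrt H,\tag{13}$$
and the same holds at time $t-1$.

*Step 2: the adjusted pairs.* Stack a pair as $\mathbf X=\boldsymbol\chi+\boldsymbol\xi\in\mathbb R^{2p}$, where $\boldsymbol\chi$ is the factor part. Let $\bar{\mathbf U}=\operatorname{diag}(\mathbf U,\mathbf U)$ and $\boldsymbol\Omega=\operatorname{Cov}(\boldsymbol\xi)$, so that $(1-a)\mathbf I\preceq\boldsymbol\Omega\preceq2\kappa\mathbf I$. The linear combinations in Section 3.3 annihilate the conditional mean given the regressors. They therefore produce independent centred Gaussian pairs with covariance $\widetilde{\boldsymbol\Omega}=\operatorname{Cov}(\mathbf X\mid\bar{\mathbf U}^\top\mathbf X)$.

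Let $\mathbf Q=\mathbf I-\boldsymbol\Omega\bar{\mathbf U}(\bar{\mathbf U}^\top\boldsymbol\Omega\bar{\mathbf U})^{-1}\bar{\mathbf U}^\top$, which has bounded norm. The vector $\mathbf X-\mathbf{QX}$ is a function of the regressors, and $\mathbf Q\boldsymbol\xi$ is independent of $(\boldsymbol\chi,\bar{\mathbf U}^\top\boldsymbol\xi)$. With $\boldsymbol\Omega^\circ=\operatorname{Cov}(\mathbf Q\boldsymbol\xi)$, it follows that
$$\widetilde{\boldsymbol\Omega}=\boldsymbol\Omega^\circ+\mathbf Q\operatorname{Cov}(\boldsymbol\chi\mid\bar{\mathbf U}^\top\mathbf X)\mathbf Q^\top.$$
Here $\boldsymbol\Omega-\boldsymbol\Omega^\circ$ is positive semidefinite, with rank at most $2b$ and norm at most $2\kappa$. Further conditioning reduces Gaussian covariances. By (13), the second summand therefore has norm at most $C\sqrt H$, and its rank is at most $2q$.

*Step 3: bias and variance.* Let $\mathcal F$ map the common covariance of the pairs to the mean in Lemma B.2. It is a sum of $m$ products, each with at most $m$ factors. On positive semidefinite matrices of norm at most $\lambda$, where $\lambda\ge1$, it is therefore $m^2\lambda^{m-1}$-Lipschitz in Frobenius norm. By (2), $|\mathcal F(\boldsymbol\Omega)-\mathbf A|_2\le2\sqrt{\kappa p}\,\rho^m$. Passing through $\boldsymbol\Omega^\circ$ gives
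$$p^{-1/2}|\mathcal F(\widetilde{\boldsymbol\Omega})-\mathbf A|_2\le2\sqrt\kappa\rho^m+C^m\sqrt{b/p}+C^m\sqrt{H^mq/p}\le3\sqrt\kappa\rho^m.$$
The last inequality uses $b/p\le2/H$, $H^mq/p\le H^{-2}$ and large $C_2$.

Apply Lemma B.2 with $\boldsymbol\Psi$ the first diagonal block of $\widetilde{\boldsymbol\Omega}$ and $\lambda=C\sqrt H$. Since $\operatorname{tr}(\boldsymbol\Psi^2)\le C(p+qH)\le Cp$, we have $\omega\le CH$. The vectorised estimator thus has covariance at most $v\mathbf I$, where
$$v=C^mH^m/b\le C^mH^{-2}\le\eta\rho^{2m},$$
and $\eta$ can be made arbitrarily small.

The estimates $\boldsymbol\Delta,\boldsymbol\Delta'$ are conditionally independent and identically distributed. So $T=p^{-1}\langle\boldsymbol\Delta,\boldsymbol\Delta'\rangle$ satisfies
$$\mathsf ET=p^{-1}|\mathsf E\boldsymbol\Delta|_2^2,\qquad\operatorname{Var}(T)\le4v\,\mathsf ET/p+4v^2.$$
Its mean is at most $36\kappa\rho^{2m}$ under $H_0$ and at least $64\kappa\rho^{2m}$ under the alternative. Chebyshev's inequality proves (a) for small $\eta$.

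(b) The lower bound is Theorem 4.1(b) with $m=\lceil L\rceil+2$. The upper bound is trivial if $L<8$. Otherwise take $m=\lfloor L\rfloor-6$, which is $o(\sqrt{\log p})$. Then $q\le p/n=p^{1/L}\le p^{1/(m+3)}$. Inequality (12), with $m+3$ in place of $m$, verifies the sample size condition in (a). ∎
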